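\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\AP}{\texttt{Analog-SGD-AP}}

\begin{document}

\title{On the Tight Complexity of Asynchronous Pipeline\\ Analog In-memory Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent on analog in-memory hardware with an asynchronous pipeline (\AP) is affected by both asymmetric updates and stale weights. For a network with $M$ stages, Wu et al.\ proved convergence after $K$ iterations with a staleness term $\cO(M^3/K)$, to an error level strictly above that of the synchronous pipeline. This paper reduces that term to $\cO(M/K)$ and determines the cost of reaching the synchronous level itself. Let $\sigma^2$ be the gradient variance and $\rho$ the saturation degree, bounded away from one. With the best constant learning rate, the worst-case number of samples needed to come within $\varepsilon$ of the level $\rho^2\sigma^2/(1-\rho^2)$ is
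\[
\Theta\Big(\frac{\sigma^2(1+\rho\sqrt M)}{\varepsilon^2}+\frac{\rho\sigma M}{\varepsilon^{3/2}}+\frac{M}{\varepsilon}\Big).
\]
The lower bound is attained by fully connected networks. Thus staleness enters the leading term on analog hardware, which does not happen in digital training. We also show how to remove it: if each stage reports the weights that it used in the forward pass, the leading term becomes $\cO(\sigma^2\varepsilon^{-2})$, with no change to the updates. Our basic convergence inequality needs no assumption of bounded saturation.
\end{abstract}

\section{Introduction}
Analog in-memory computing (AIMC) stores the weights of a deep neural network (DNN) as conductances and carries out multiplications and updates where the weights reside \cite{gokmen2016}. Conductances are hard to copy accurately, so a natural way to use several accelerators is to give each one a stage of the network and to stream samples through the stages.

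\noindent\textbf{Two sources of error.}
An asynchronous pipeline keeps every stage busy, but a stage changes its weights between the forward and backward passes of a sample. The resulting update direction is in general not the gradient of the loss at any point \cite{narayanan2019}. In addition, a resistive element responds differently to positive and negative updates. With noisy gradients, this asymmetry leaves an error that does not vanish as the learning rate decreases \cite{wu2024}.

\noindent\textbf{The known guarantee.}
Wu, Xiao, Gokmen, Tsai, El Maghraoui and Chen \cite{source} analyzed the two effects together. Let $E_K$ be the expected squared gradient norm averaged over $K$ iterations, $L$ the smoothness constant and $\Delta$ the initial gap. Assume that the weights never use more than a fraction $\rho<1$ of the dynamic range, and define
\begin{equation}\label{eq:S}
S:=\frac{\rho^2}{1-\rho^2},\qquad S_u:=\frac{(1+u)\rho^2}{1-(1+u)\rho^2}.
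\end{equation}
Their main theorem \cite[Theorem 2]{source} states that, for $u>0$ with $(1+u)\rho^2<1$, learning rate $\alpha=\sqrt{\Delta/(\sigma^2LK)}$ and large $K$,
\begin{equation}\label{eq:old}
E_K\le\sigma^2S_u+\frac{4}{1-(1+u)\rho^2}\sqrt{\frac{L\Delta\sigma^2}{K}}+\cO\Big(\frac{M^3(1+1/u)}{K}\Big).
\end{equation}
For the synchronous pipeline they obtain the smaller asymptotic error $\sigma^2S$ \cite[Theorem 1]{source}. The difference matters when the two pipelines are given the same target $\sigma^2S+\varepsilon$. Bound \eqref{eq:old} then requires $u\le\varepsilon/(\rho^2\sigma^2)$, and its last term costs order $\rho^2\sigma^2M^3\varepsilon^{-2}$ samples. This leaves a question open:
\begin{center}
\emph{At the same target accuracy, how much does asynchrony cost on analog hardware?}
\end{center}

\subsection{Main results}
Three difficulties have to be resolved.
\textbf{T1)} The gradient does not tend to zero, so its product with the staleness error cannot be absorbed as in digital analyses. Absorbing it by Young's inequality is what turns $S$ into $S_u$.
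\textbf{T2)} A stale weight differs from the current one mostly by zero-mean noise, but this noise passes through a nonsmooth update rule and is correlated with the point where gradients are evaluated.
\textbf{T3)} A lower bound must exceed $\sigma^2S$ by an arbitrarily small $\varepsilon$. The hard instance therefore has to attain the asymptotic error with its exact constant, while the same noise also produces the staleness.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline\hline
Pipeline and reported weights & Leading term & Other terms\\
\hline
Synchronous \cite[Theorem 1]{source} & $\cO(\sigma^2\varepsilon^{-2})$ & \\
Asynchronous, $W_k$ \cite[Theorem 2]{source} & $\cO(\sigma^2(1+\rho^2M^3)\varepsilon^{-2})$ & $M^3\varepsilon^{-1}$\\
Asynchronous, $W_k$ [Theorem \ref{thm:tight}] & $\Theta(\sigma^2(1+\rho\sqrt M)\varepsilon^{-2})$ & $\rho\sigma M\varepsilon^{-3/2}+M\varepsilon^{-1}$, also tight\\
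Asynchronous, forward weights [Corollary \ref{cor:forward}] & $\cO(\sigma^2\varepsilon^{-2})$ & $\sigma(\sqrt M+\rho M)\varepsilon^{-3/2}+M\varepsilon^{-1}$\\
\hline\hline
\end{tabular}
\vspace{0.5em}
\caption{Samples needed to reach the common target $\sigma^2S+\varepsilon$. Lipschitz constants, the initial gap and powers of $1-\rho$ are omitted.}
\label{tab}
\end{table}

Our contributions, summarized in Table \ref{tab}, all concern the unmodified update rule.
\textbf{C1)} Theorem \ref{thm:main} is a convergence inequality with explicit constants that holds without bounded saturation. Under bounded saturation it gives \eqref{eq:old} with $M$ in place of $M^3$, and a rate of convergence to $\sigma^2S$ itself (Corollary \ref{cor:rate}).
\textbf{C2)} Theorem \ref{thm:tight} shows that every term of this rate is necessary. The complexity has the digital order $\sigma^2\varepsilon^{-2}+M\varepsilon^{-1}$ at all accuracies if and only if $M=\cO(\rho^{-2})$.
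\textbf{C3)} Theorem \ref{thm:forward} shows that the weights used in the forward pass satisfy \eqref{eq:old} with $u=0$ in the first two terms and with remainder $\cO((M+\rho^2M^2)/K)$. The same holds for the usual iterates if the activations and the loss have Lipschitz second derivatives.

\subsection{Prior art}
Two lines of work are relevant.

\noindent\textbf{Gradient-based training on AIMC accelerators.}
The update model and the first convergence analysis of Analog SGD are due to \cite{wu2024}, which also shows that an asymptotic error of order $\sigma^2S$ can occur without a pipeline. General response functions are treated in \cite{wu2025}, and general biased gradients in \cite{ajalloeian2020}. Methods with auxiliary arrays can remove the asymptotic error \cite{gokmen2020,wu2024,wu2025,wu2026,xiao2026}. These works do not treat pipelining. The closest work is \cite{source}, whose model we adopt and whose bound \eqref{eq:old} is, to our knowledge, the best available for \AP. Our descent lemma starts from the same polarization identity as \cite{wu2024,source}.

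\noindent\textbf{Asynchronous pipeline.}
For digital SGD, a delay adds only a lower-order term, linear in the delay \cite{arjevani2020,stich2020}. Pipelines with and without stashed weights are studied in \cite{narayanan2019,kosson2021}. Recent theory covers a randomized model of PipeDream \cite{ilin2026} and adaptive methods with stage-dependent delays \cite{jung2026}. The updates in these works are exact, so the terms containing $\rho$ do not arise. From delayed SGD \cite{lian2015,stich2020} we borrow the splitting of a stale displacement into drift and martingale parts. Our lower bound uses the classical idea of changing the objective only where the method makes no query \cite{nemirovski1983}.

\section{Analog Training with Model Parallelism}
We recall the model of \cite{source}. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|\cdot|$ and $\odot$ act entrywise.

\subsection{Training problem and back-propagation}
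The objective is $f(W)=\E_\xi[f(W;\xi)]$, where $W=(W^{(1)},\dots,W^{(M)})\in\R^D$ collects one matrix per stage and $\xi=(x,y)$ is a sample. It is convenient to let the two passes use different weights. With weights $V$ in the forward pass and $W$ in the backward pass, back-propagation computes
\begin{align}
\textsf{Forward}\quad&x^{(1)}=x,\qquad z^{(m)}=V^{(m)}x^{(m)},\qquad x^{(m+1)}=g^{(m)}(z^{(m)}),\label{eq:fwd}\\
\textsf{Backward}\quad&\delta^{(M)}=\nabla_1\ell(x^{(M+1)},y)\nabla g^{(M)}(z^{(M)}),\qquad\delta^{(m)}=\delta^{(m+1)}W^{(m+1)}\nabla g^{(m)}(z^{(m)}).\label{eq:bwd}
\end{align}
Here $g^{(m)}$ is an activation function and $\ell$ is the loss, so that $f(V;\xi)=\ell(x^{(M+1)},y)$. Let $G(W,V;\xi)$ have blocks $\delta^{(m)}\otimes x^{(m)}$. Then $G(W,W;\xi)=\nabla f(W;\xi)$.

\subsection{Non-ideal update in the asynchronous pipeline}
A device with dynamic range $[-\tau,\tau]$ turns a requested increment $U$ into $U-\tau^{-1}|U|\odot W$. In the asynchronous pipeline, stage $m$ performs $M-m$ updates between the two passes of a sample. Sample $\xi_k$ therefore meets the \emph{forward weights}
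\[
\hat W_k:=\big(W^{(m)}_{k-(M-m)}\big)_{m=1}^M,\qquad\text{where }W_j:=W_0\text{ for }j<0.
\]
With independent samples $\xi_0,\xi_1,\dots$ from the data distribution, {\AP} is the recursion
\begin{equation}\label{eq:update}
\textsf{Update}\quad W_{k+1}=W_k-\alpha h_k,\qquad h_k:=G_k+s_k\odot|G_k|,\qquad G_k:=G(W_k,\hat W_k;\xi_k),\qquad s_k:=W_k/\tau.
\end{equation}
Either $W_k$ or $\hat W_k$ can be left on the hardware without copying. Draining the pipeline after $k$ samples leaves $W_k$. If instead sample $\xi_k$ carries a flag, and each stage stops updating when the flag reaches it in the forward pass, then $\hat W_k$ is left.

\section{Convergence \& Wall-clock Analysis}

\subsection{Assumptions}
\begin{assumption}[Network]\label{as:net}
Features satisfy $\|x\|=1$. Each $g^{(m)}$ is Lipschitz, has a Lipschitz derivative and vanishes at $0$. The loss is bounded below. Uniformly in $y$, the map $\nabla_1\ell(\cdot,y)$ is Lipschitz and $\nabla_1\ell(0,y)$ is bounded.
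\end{assumption}
These are Assumptions 2--4 of \cite{source}, together with the uniform bound on the loss gradient that is used in its proofs.

\begin{assumption}[Constants]\label{as:const}
A box $\cW\subseteq[-\tau,\tau]^D$, that is, a product of closed intervals, contains $W_0,\dots,W_K$ almost surely. For all $W,V\in\cW$,
\begin{align*}
\|\nabla f(W)-\nabla f(V)\|&\le L\|W-V\|,& f(W_0)-f(W)&\le\Delta,\\
\E\|G(W,V;\xi)-\nabla f(W;\xi)\|^2&\le\Lambda^2\|W-V\|^2,&\E\|\nabla f(W;\xi)-\nabla f(W)\|^2&\le\sigma^2,
\end{align*}
where $L,\Lambda,\Delta,\sigma>0$.
\end{assumption}
For small learning rates, Assumption \ref{as:const} only names constants. By Lemma \ref{lem:reg} in the Supplementary, it follows from Assumption \ref{as:net} with $\cW=[-\tau,\tau]^D$ whenever $W_0$ is in this cube. The next assumption is Assumption 5 of \cite{source}. Theorem \ref{thm:main} does not use it.

\begin{assumption}[Bounded saturation]\label{as:sat}
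$\cW\subseteq[-\rho\tau,\rho\tau]^D$ for some $\rho\in(0,1)$.
\end{assumption}

The constants $L$ and $\Lambda$ depend on the architecture, including its depth. The same is true of $L$ and of the constant hidden in \eqref{eq:old}, where a constant $C_f$ plays the role of $\Lambda$. In both papers, the displayed powers of $M$ measure the effect of the delay.

\subsection{Iteration complexity of pipeline training}
Let $\sigma_i^2(W)$ be the variance of the $i$-th entry of $\nabla f(W;\xi)$. Define
\[
R_K:=\frac1K\sum_{k=0}^{K-1}\E\sum_{i=1}^D(1-s_{k,i}^2)\,\big(\partial_if(W_k)\big)^2,\qquad
\nu^2:=\frac1K\sum_{k=0}^{K-1}\E\sum_{i=1}^Ds_{k,i}^2\,\sigma_i^2(W_k)\le\sigma^2.
\]
The measure $R_K$ weights each coordinate by the product of its two response factors $1\pm s_{k,i}$. The quantity $\nu^2$ weights the noise of each coordinate by the squared saturation of that coordinate.

\begin{theorem}[Iteration complexity without bounded saturation]\label{thm:main}
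Under Assumptions \ref{as:net} and \ref{as:const}, if $\alpha\le\min\{\frac1{4L},\frac1{20\Lambda M}\}$, then
\begin{equation}\label{eq:main}
R_K\le\nu^2+\frac{16\Delta}{7\alpha K}+\frac{12}7\alpha L\sigma^2+8\alpha\Lambda\sqrt M\,\nu\sigma+8(\alpha\Lambda M\nu)^2+172\,\alpha^2\Lambda^2M\sigma^2.
\end{equation}
\end{theorem}

Recall that $E_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(W_k)\|^2$. Assumption \ref{as:sat} gives $R_K\ge(1-\rho^2)E_K$ and $\nu\le\rho\sigma$, which leads to the following bounds.

\begin{corollary}[Iteration complexity, \AP]\label{cor:rate}
Let Assumptions \ref{as:net}--\ref{as:sat} hold.

(i) Let $u>0$ satisfy $(1+u)\rho^2<1$, and let $\alpha=\sqrt{\Delta/(\sigma^2LK)}$. If $K$ is large enough that $\alpha L\le\frac14$ and $\alpha\Lambda M\le\min\{\frac1{20},\frac{\sqrt u}4\}$, then
\[
E_K\le\sigma^2S_u+\frac1{1-\rho^2}\bigg[4\sqrt{\frac{L\Delta\sigma^2}K}+\Big(172+\frac{32}u\Big)\frac{\Lambda^2\Delta M}{LK}\bigg].
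\]

(ii) Take $\Lambda=L$, enlarging one of them if necessary, and let
\[
\alpha=\min\bigg\{\sqrt{\frac{\Delta}{L\sigma^2(1+\rho\sqrt M)K}},\ \Big(\frac{\Delta}{\rho^2\sigma^2L^2M^2K}\Big)^{1/3},\ \frac1{20LM}\bigg\}.
\]
Then for every $K\ge1$,
\begin{equation}\label{eq:tuned}
E_K\le\sigma^2S+\frac1{1-\rho^2}\bigg[14\sqrt{\frac{L\Delta\sigma^2(1+\rho\sqrt M)}K}+11\Big(\frac{\rho\sigma L\Delta M}K\Big)^{2/3}+\frac{60L\Delta M}K\bigg].
\end{equation}
\end{corollary}

Part (i) has the learning rate and the error measure of \eqref{eq:old}. Part (ii) reaches the synchronous level $\sigma^2S$, at the price of a factor $1+\rho\sqrt M$ under the square root. The next theorem uses the structure of back-propagation to avoid this factor. Write $\hat E_K:=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\hat W_k)\|^2$.

\begin{theorem}[Iteration complexity at the forward weights]\label{thm:forward}
Let Assumptions \ref{as:net}--\ref{as:sat} hold. There is a constant $\beta$, depending only on the architecture, $\tau$ and the bounds in Assumption \ref{as:net}, such that for $\alpha\le\min\{\frac1{4L},\frac1{20\beta M}\}$,
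\begin{equation}\label{eq:forward}
\hat E_K\le\sigma^2S+\frac1{1-\rho^2}\bigg[\frac{16\Delta}{7\alpha K}+\frac{12}7\alpha L\sigma^2+\alpha^2\beta^2\sigma^2(103M+3\rho^2M^2)\bigg].
\end{equation}
In particular, for $\alpha=\sqrt{\Delta/(\sigma^2LK)}$ and large $K$,
\[
\hat E_K\le\sigma^2S+\frac4{1-\rho^2}\sqrt{\frac{L\Delta\sigma^2}K}+\cO\Big(\frac{M+\rho^2M^2}K\Big).
\]
If the $g^{(m)}$ and $\ell(\cdot,y)$ have Lipschitz second derivatives, uniformly in $y$, then the same bounds hold for $E_K$, with $\beta$ depending also on those Lipschitz constants.
\end{theorem}

\subsection{Proof sketch of Theorems \ref{thm:main} and \ref{thm:forward}}
Complete proofs are in Appendices \ref{app:lemmas}--\ref{app:forward}.

\noindent\textbf{(Step I) Descent in terms of the mean update.}
Although the gradient stays away from zero, the conditional mean $\bar h_k$ of the update becomes small. We expand the descent inequality around the stale direction $G_k$, so that the staleness error multiplies $\bar h_k$. A negative multiple of $\|\bar h_k\|^2$ is kept for later use.

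\noindent\textbf{(Step II) Error of stale signals.}
Let $H$ be the root mean square of $\bar h_k$. The displacement $W_k-\hat W_k$ consists of a drift of size $\alpha MH$ and a martingale part of size $\alpha\sqrt M\sigma$.

\noindent\textbf{(Step III) Return to the true gradient.}
Replacing $G_k$ by the true gradient costs $\nu$ times the staleness error. The drift contributes $\nu\alpha\Lambda MH$, which the negative term from Step I reduces to $(\alpha\Lambda M\nu)^2$. The martingale part contributes $\alpha\Lambda\sqrt M\nu\sigma$. This proves Theorem \ref{thm:main}.

\noindent\textbf{(Step IV) Cancellation at the forward weights.}
The map $G(W,V;\xi)$ is a polynomial in the backward weights $W$. Around $\hat W_k$, the cost in Step III is therefore linear in the displacement up to a quadratic remainder, with a Lipschitz coefficient. Evaluating this coefficient $M$ steps earlier makes the martingale part vanish in expectation. This proves Theorem \ref{thm:forward}.

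\subsection{Sampling and wall-clock complexity}
Fix $M,\rho,L,\Delta$ and $\sigma$. An \emph{instance} consists of a network with $M$ stages, a loss, a data distribution, a range $\tau$ and an initial point. It is \emph{admissible} for $(\alpha,K)$ if its run satisfies Assumptions \ref{as:net}--\ref{as:sat} with these constants and $\Lambda=L$. Let $K^\star(\varepsilon)$ be the least $K$ for which some $\alpha>0$ gives $E_K\le\sigma^2S+\varepsilon$ on all admissible instances.

\begin{theorem}[Tight sample complexity]\label{thm:tight}
For every $\rho_0\in(0,1)$ there is $c_0>0$ such that the following holds whenever $M\ge2$, $0<\rho\le\rho_0$ and $\sigma^2S\le c_0L\Delta$.

(i) For every $\alpha>0$ and $K\ge1$, the supremum of $E_K$ over admissible instances is at least $\sigma^2S$.

(ii) For $0<\varepsilon\le c_0L\Delta$, with constants depending only on $\rho_0$,
\begin{equation}\label{eq:tight}
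K^\star(\varepsilon)=\Theta\bigg(L\Delta\Big[\frac{\sigma^2(1+\rho\sqrt M)}{\varepsilon^2}+\frac{\rho\sigma M}{\varepsilon^{3/2}}+\frac M\varepsilon\Big]\bigg).
\end{equation}
\end{theorem}

The conditions involving $c_0$ say that the target is small compared with $L\Delta$, the scale of the initial squared gradient. The proof is in Appendix \ref{app:lower}. In its main construction, the first and last stages receive the same noise. Their current displacements then agree, while their forward weights are separated by order $\alpha\sigma\sqrt M$. This leaves room to steepen the objective at the points $W_k$ without changing it at any $\hat W_k$. The gradient already has norm $\sigma\sqrt S$, so the change affects its square to first order.

\begin{corollary}[Sample complexity at the forward weights]\label{cor:forward}
Under Assumptions \ref{as:net}--\ref{as:sat} with $\rho\le\rho_0<1$, a suitable $\alpha$ gives $\hat E_K\le\sigma^2S+\varepsilon$ as soon as $K$ exceeds
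\[
\cO\bigg(\frac{L\Delta\sigma^2}{\varepsilon^2}+\frac{\beta\Delta\sigma(\sqrt M+\rho M)}{\varepsilon^{3/2}}+\frac{(L+\beta M)\Delta}\varepsilon\bigg).
\]
\end{corollary}

\begin{remark}
The last statement of Theorem \ref{thm:forward} is compatible with Theorem \ref{thm:tight}, because admissibility puts no bound on third derivatives. Theorem \ref{thm:tight} is also compatible with \eqref{eq:old}, whose target $\sigma^2S_u$ is larger.
\end{remark}

\noindent\textbf{Wall-clock complexity.}
In the timing model of \cite{source}, a sample costs $2M$ clock cycles without a pipeline and $2$ cycles in a full asynchronous pipeline. Hence \eqref{eq:tight} is also the wall-clock complexity of \AP. Relative to the unpipelined bound $\cO(ML\Delta\sigma^2\varepsilon^{-2})$, the worst-case gain as $\varepsilon\to0$ is of order $M/(1+\rho\sqrt M)$. It is linear in $M$ up to about $\rho^{-2}$ stages and grows like $\sqrt M/\rho$ afterwards. The middle term of \eqref{eq:tight} has the same threshold, since it equals $\rho\sqrt M$ times the geometric mean of $\sigma^2\varepsilon^{-2}$ and $M\varepsilon^{-1}$. By Corollary \ref{cor:forward}, the forward weights retain a gain of order $M$ as $\varepsilon\to0$.

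\medskip
\noindent\fbox{\parbox{0.98\linewidth}{\textbf{Takeaway.} At the synchronous error level, asynchrony multiplies the leading worst-case sample complexity by $\Theta(1+\rho\sqrt M)$. Stopping the stages along the forward pass removes this factor.}}

\section{Conclusions and Limitations}
We determined the worst-case complexity of {\AP} in terms of the accuracy, the noise, the number of stages and the saturation degree. We also showed that the forward weights match the synchronous guarantee in both the asymptotic error and the leading term.

The lower bound concerns constant learning rates and does not track powers of $1-\rho$. Its instances depend on $\alpha$ and $K$, have large width and dynamic range, and have their constants measured on a box containing the run. We do not claim that the lower-order terms of Theorem \ref{thm:forward} are optimal. Without bounded saturation, Theorem \ref{thm:main} gives no information about fully saturated coordinates. The study is theoretical, and pulse granularity and read noise are not modeled.

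\appendices
\begin{center}\Large\textbf{Supplementary}\end{center}

\section{Useful Lemmas and Their Proofs}\label{app:lemmas}

\begin{lemma}[Regularity]\label{lem:reg}
Let Assumption \ref{as:net} hold and let $W,V\in[-\tau,\tau]^D$. Each entry of $G(W,V;\xi)$ is a polynomial in $W$ of degree less than $M$, whose coefficients are bounded and Lipschitz in $V$, uniformly in $\xi$. If $W_0\in[-\tau,\tau]^D$ and $\alpha\sup\|G\|_\infty\le\tau$, then Assumption \ref{as:const} holds with $\cW=[-\tau,\tau]^D$ and finite constants that do not depend on $\alpha$ or $K$.
\end{lemma}
\begin{proof}
Sums and products of bounded Lipschitz maps are bounded and Lipschitz. Induction along \eqref{eq:fwd} shows that $x^{(m)}$ and $z^{(m)}$ are bounded and Lipschitz in $V$. So are $\nabla g^{(m)}(z^{(m)})$ and $\nabla_1\ell(x^{(M+1)},y)$. By \eqref{eq:bwd}, block $m$ of $G$ is a product of these quantities and of $W^{(m+1)},\dots,W^{(M)}$, which proves the first claim. In particular, $G$ is bounded and Lipschitz, $\E\nabla f(W;\xi)=\nabla f(W)$, and the four constants are finite.

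The cube is invariant, as observed in \cite[Theorem 1]{wu2024}: by \eqref{eq:update}, $W_{k+1,i}$ is the convex combination of $W_{k,i}$ and $-\tau\operatorname{sign}(G_{k,i})$ that gives weight $\alpha|G_{k,i}|/\tau$ to the latter.
\end{proof}

Let $\E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These samples determine $W_k$, $\hat W_k$ and $s_k$. For a random sequence $X=(X_k)$, write
\[
\bar X_k:=\E_kX_k,\qquad\Var_kX_k:=\E_k\|X_k-\bar X_k\|^2,\qquad\|X\|_K:=\Big(\frac1K\sum_{k=0}^{K-1}\E\|X_k\|^2\Big)^{1/2}.
\]
Note that $\|\cdot\|_K$ is an $L^2$ norm. Set
\[
\mu_k:=\nabla f(W_k),\qquad\zeta_k:=\nabla f(W_k;\xi_k)-\mu_k,\qquad e_k:=G_k-\nabla f(W_k;\xi_k),
\]
so that
\begin{equation}\label{eq:split}
\bar G_k=\mu_k+\bar e_k,\qquad G_k-\bar G_k=\zeta_k+(e_k-\bar e_k).
\end{equation}
Finally, define
\[
\eta:=\|e\|_K,\qquad H:=\|\bar h\|_K,\qquad Q:=\|\bar G\|_K^2-\|s\odot G\|_K^2.
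\]
All three are finite by Lemma \ref{lem:reg}. Assumptions \ref{as:net} and \ref{as:const} are in force in the next two lemmas.

\begin{lemma}[Sufficient descent]\label{lem:descent}
If $\alpha L\le\frac14$, then
\[
Q\le\frac{2\Delta}{\alpha K}+\frac32\alpha L\sigma^2+7\eta^2-\frac12H^2.
\]
\end{lemma}
\begin{proof}
Let $a=\alpha L$, $b_k=s_k\odot|G_k|$ and $\eta_k^2=\E_k\|e_k\|^2$. Smoothness on the convex set $\cW$ gives
\begin{equation}\label{eq:smooth}
\frac2\alpha\E_k[f(W_{k+1})-f(W_k)]\le-2\langle\mu_k,\bar h_k\rangle+a\|\bar h_k\|^2+a\Var_kh_k.
\end{equation}
Since $\bar h_k=\bar G_k+\bar b_k$ and $\mu_k=\bar G_k-\bar e_k$,
\begin{align*}
-2\langle\mu_k,\bar h_k\rangle&=-\|\bar G_k\|^2-\|\bar h_k\|^2+\|\bar b_k\|^2+2\langle\bar e_k,\bar h_k\rangle\\
&\le-\|\bar G_k\|^2-\tfrac34\|\bar h_k\|^2+\|\bar b_k\|^2+4\eta_k^2.
\end{align*}
By \eqref{eq:split}, $\Var_kG_k\le(\sigma+\eta_k)^2\le\frac98\sigma^2+9\eta_k^2$. Young's inequality and $a\le\frac14$ give
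\[
a\Var_kh_k\le\tfrac43a\Var_kG_k+4a\Var_kb_k\le\tfrac32a\sigma^2+3\eta_k^2+\Var_kb_k.
\]
Moreover, $\|\bar b_k\|^2+\Var_kb_k=\E_k\|s_k\odot G_k\|^2$. The right side of \eqref{eq:smooth} is therefore at most
\[
-\|\bar G_k\|^2+\E_k\|s_k\odot G_k\|^2-\tfrac12\|\bar h_k\|^2+\tfrac32a\sigma^2+7\eta_k^2.
\]
Take expectations, average over $k$ and use $f(W_0)-f(W_K)\le\Delta$.
\end{proof}

\begin{lemma}[Displacement over a window]\label{lem:window}
Suppose $\alpha\Lambda M\le\frac1{20}$ and put $T:=\frac{10}9\alpha(MH+2\sqrt M\sigma)$. For deterministic sets $I_k^{(m)}\subseteq\{j\ge0:k-M\le j<k\}$, define $P_k$ and $N_k$ blockwise by
\[
P_k^{(m)}:=-\alpha\sum_{j\in I_k^{(m)}}\bar h_j^{(m)},\qquad N_k^{(m)}:=-\alpha\sum_{j\in I_k^{(m)}}\big(h_j^{(m)}-\bar h_j^{(m)}\big).
\]
Then $\|P\|_K\le\alpha MH$ and $\|P\|_K+\|N\|_K\le T$. Furthermore,
\begin{equation}\label{eq:T}
\eta\le\Lambda T,\qquad T^2\le\alpha^2\big(\tfrac52M^2H^2+10M\sigma^2\big).
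\end{equation}
\end{lemma}
\begin{proof}
In this proof, sums over $j$ range over $\max\{k-M,0\}\le j<k$. Each $j$ occurs for at most $M$ values of $k$. Cauchy--Schwarz in each block gives $\|P_k\|^2\le\alpha^2M\sum_j\|\bar h_j\|^2$, and hence $\|P\|_K\le\alpha MH$.

Orthogonality of martingale differences in each block gives $\E\|N_k\|^2\le\alpha^2\sum_j\E\Var_jh_j$. The map $v\mapsto v+s_j\odot|v|$ is $2$-Lipschitz, so $\Var_jh_j\le4\Var_jG_j$. By \eqref{eq:split}, $\|N\|_K\le2\alpha\sqrt M(\sigma+\eta)$. Since $2\alpha\Lambda\sqrt M\le\frac1{10}$, every choice of sets satisfies
\begin{equation}\label{eq:PN}
\|P\|_K+\|N\|_K\le\frac9{10}T+\frac{\eta}{10\Lambda}.
\end{equation}
For the sets $I_k^{(m)}=\{j\ge0:k-(M-m)\le j<k\}$ we have $P_k+N_k=W_k-\hat W_k$. Assumption \ref{as:const} then gives $\eta\le\Lambda\|W-\hat W\|_K\le\frac9{10}\Lambda T+\frac1{10}\eta$, that is, $\eta\le\Lambda T$. Inserting this in \eqref{eq:PN} proves $\|P\|_K+\|N\|_K\le T$ for all choices. The bound on $T^2$ follows from $(x+y)^2\le2x^2+2y^2$ and $\frac{200}{81}\le\frac52$.
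\end{proof}

\section{Proof of Theorem \ref{thm:main}: Analog SGD with Asynchronous Pipeline}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Y=R_K-\nu^2$. We may assume $Y>0$. Put $\eta_1=\|\bar e\|_K$ and $\eta_2=\|e-\bar e\|_K$, so that $\eta_1^2+\eta_2^2=\eta^2$. Let $c_k$ have entries $(1-s_{k,i}^2)^{1/2}$. Then $R_K=\|c\odot\mu\|_K^2$ and $\nu=\|s\odot\zeta\|_K$. Splitting the conditional second moment of each entry of $G_k$ into squared mean and variance, and using \eqref{eq:split}, we get
\[
Q=\|c\odot\bar G\|_K^2-\|s\odot(G-\bar G)\|_K^2\ge R_K-2\eta_1\sqrt{R_K}-(\nu+\eta_2)^2.
\]
Since $\sqrt{R_K}\le\nu+\sqrt Y$ and $2(\eta_1+\eta_2)\le3\eta$,
\[
Y\le Q+2\nu(\eta_1+\eta_2)+2\eta_1\sqrt Y+\eta_2^2\le Q+3\nu\eta+\tfrac18Y+8\eta^2.
\]
Lemma \ref{lem:descent} now yields
\begin{equation}\label{eq:Y}
\frac78Y\le\frac{2\Delta}{\alpha K}+\frac32\alpha L\sigma^2+15\eta^2+3\nu\eta-\frac12H^2.
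\end{equation}
Let $p=\alpha\Lambda M\le\frac1{20}$ and $q=\alpha\Lambda\sqrt M$. By \eqref{eq:T} and the definition of $T$,
\begin{align*}
15\eta^2&\le\tfrac{75}2p^2H^2+150q^2\sigma^2\le\tfrac1{10}H^2+150q^2\sigma^2,\\
3\nu\eta&\le\tfrac{10}3p\nu H+\tfrac{20}3q\nu\sigma\le\tfrac25H^2+7p^2\nu^2+7q\nu\sigma.
\end{align*}
The terms in $H^2$ cancel in \eqref{eq:Y}. Multiplying by $\frac87$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
With $p,q$ as above, Theorem \ref{thm:main} and Assumption \ref{as:sat} give
\begin{equation}\label{eq:sat}
(1-\rho^2)E_K\le\rho^2\sigma^2+\frac{16\Delta}{7\alpha K}+\frac{12}7\alpha L\sigma^2+\sigma^2\big(8\rho q+8\rho^2p^2+172q^2\big).
\end{equation}
For (i), the second and third terms add up to $4\sqrt{L\Delta\sigma^2/K}$. Use $8\rho q\le\frac u2\rho^2+\frac{32}uq^2$ and $8\rho^2p^2\le\frac u2\rho^2$. The claim follows from $q^2\sigma^2=\Lambda^2\Delta M/(LK)$ and $(1+u)S\le S_u$.

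For (ii), $172q^2\le8.6\,\alpha L$, so \eqref{eq:sat} implies
\[
(1-\rho^2)(E_K-\sigma^2S)\le\frac{3\Delta}{\alpha K}+11\alpha L\sigma^2(1+\rho\sqrt M)+8(\alpha LM\rho\sigma)^2.
\]
Bound $1/\alpha$ by the sum of the reciprocals of the three values in its definition. In the second and third terms, bound $\alpha$ by the first and second of these values, respectively. This gives \eqref{eq:tuned}.
\end{proof}

\section{Proof of Theorem \ref{thm:forward}: Convergence at the Forward Weights}\label{app:forward}
From now on, let $\gamma:=1-\rho^2$. Define
\[
\Phi(W,V):=\|\E G\|^2-\rho^2\E\|G\|^2=\gamma\|\E G\|^2-\rho^2\E\|G-\E G\|^2,\qquad G=G(W,V;\xi).
\]

\begin{lemma}[First-order expansion]\label{lem:expand}
Under Assumptions \ref{as:net}--\ref{as:sat}, there are a constant $\beta$ as in Theorem \ref{thm:forward} and a $\beta^2$-Lipschitz map $A:\cW\to\R^D$ such that, for $W,V\in\cW$ and $Z=V$,
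\begin{align}
|\Phi(W,V)-\Phi(Z,Z)-\langle A(Z),W-V\rangle|&\le\beta^2\|W-V\|^2,\label{eq:taylor}\\
\|A(Z)\|&\le\beta\big(\sqrt\gamma\,\|\nabla f(Z)\|+\rho\sigma\big).\label{eq:A}
\end{align}
If the activations and the loss have Lipschitz second derivatives, uniformly in $y$, then there are also such $\beta$ and $A$ for $Z=W$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:reg}, $\Phi$ is a polynomial in $W$ whose coefficients are bounded and Lipschitz in $V$ on $[-\tau,\tau]^D$, with bounds independent of $\rho$. Hence $A(Z):=\nabla_1\Phi(Z,Z)$ is Lipschitz and $\nabla_1^2\Phi$ is bounded. Taylor's formula in the first argument gives \eqref{eq:taylor} for large $\beta$. Let $J$ be the Jacobian of $G$ in its first argument at $(Z,Z;\xi)$. Then
\[
A(Z)=2\gamma(\E J)^\top\nabla f(Z)-2\rho^2\,\E\big[J^\top\big(\nabla f(Z;\xi)-\nabla f(Z)\big)\big].
\]
This gives \eqref{eq:A} once $\beta\ge2\sup\|J\|$.

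Under the additional hypothesis, the induction in Lemma \ref{lem:reg} shows that the coefficients also have bounded Lipschitz derivatives in $V$. Thus $\nabla\Phi$ is Lipschitz. Take $A(Z):=-\nabla_2\Phi(Z,Z)$, expand in the second argument, and let $J$ be minus the Jacobian of $G$ in that argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
Enlarge $\beta$ so that it also bounds the Lipschitz constant of $G$ on the cube. We can then apply Lemma \ref{lem:window} with $\Lambda=\beta$. Let $Z_k=\hat W_k$ for the first claim and $Z_k=W_k$ for the last. Put $Y=\gamma\|\nabla f(Z)\|_K^2-\rho^2\sigma^2$, and assume $Y>0$. By Assumptions \ref{as:const} and \ref{as:sat},
\[
Y\le\frac1K\sum_k\E\,\Phi(Z_k,Z_k),\qquad\frac1K\sum_k\E\,\Phi(W_k,\hat W_k)\le Q.
\]
Write $W_k-\hat W_k=P_k+N_k$ as in Lemma \ref{lem:window}. By \eqref{eq:taylor},
\begin{equation}\label{eq:Y2}
Y\le Q+\beta^2T^2-\frac1K\sum_k\E\langle A(Z_k),P_k\rangle-\frac1K\sum_k\E\langle A(Z_k),N_k\rangle.
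\end{equation}
Let $p=\alpha\beta M\le\frac1{20}$ and $q=\alpha\beta\sqrt M$. By \eqref{eq:A}, $\|A(Z)\|_K\le\beta(2\rho\sigma+\sqrt Y)$. The term containing $P_k$ is therefore at most
\[
p(2\rho\sigma+\sqrt Y)H\le\tfrac52p^2\rho^2\sigma^2+\tfrac25H^2+\tfrac18Y+2p^2H^2.
\]
The martingale differences in $N_k$ have indices at least $\max\{k-M,0\}$, so $\E\langle A(W_{k-M}),N_k\rangle=0$. Each block of $Z_k-W_{k-M}$ is a sum of updates over a set of the kind allowed in Lemma \ref{lem:window}, so this sequence has $\|\cdot\|_K$-norm at most $T$. The last term of \eqref{eq:Y2} thus equals
\[
-\frac1K\sum_k\E\langle A(Z_k)-A(W_{k-M}),N_k\rangle\le\beta^2T\,\|N\|_K\le\beta^2T^2.
\]
Combine these bounds with Lemma \ref{lem:descent} and \eqref{eq:T}:
\begin{align*}
\frac78Y&\le\frac{2\Delta}{\alpha K}+\frac32\alpha L\sigma^2+9\beta^2T^2+\frac52p^2\rho^2\sigma^2+\Big(2p^2-\frac1{10}\Big)H^2\\
&\le\frac{2\Delta}{\alpha K}+\frac32\alpha L\sigma^2+90q^2\sigma^2+\frac52p^2\rho^2\sigma^2+\Big(\frac{49}2p^2-\frac1{10}\Big)H^2.
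\end{align*}
The last coefficient is negative. Multiplying by $8/(7\gamma)$ gives \eqref{eq:forward}.
\end{proof}

Corollary \ref{cor:forward} follows from \eqref{eq:forward} by taking $\alpha$ to be a small multiple of
\[
\min\Big\{\frac1L,\ \frac1{\beta M},\ \frac\varepsilon{L\sigma^2},\ \frac{\sqrt\varepsilon}{\beta\sigma(\sqrt M+\rho M)}\Big\}
\]
and $K$ to be at least a large multiple of $\Delta/(\alpha\varepsilon)$.

\section{Proof of Theorem \ref{thm:tight}: Tight Sample Complexity}\label{app:lower}
The upper bound in \eqref{eq:tight} follows from \eqref{eq:tuned}. For the lower bounds, fix $\alpha$ and $K$ and put $d=M-1\ge1$. We first show that networks can simulate a simple recursion on two blocks, and then construct hard cases for that recursion.

\subsection{Reduction to two blocks}
A \emph{reduced problem} has a variable $w=(u,v)\in\R^{n_1}\times\R^{n_2}$ and consists of
\begin{itemize}
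\item a function $F$ with $(L/2)$-Lipschitz gradient and \emph{gap} $F(0)-\inf F\le\Delta/2$;
\item a finitely supported noise vector $\zeta$ with $\E\zeta=0$ and $\E\|\zeta\|^2\le\sigma^2$.
\end{itemize}
With independent copies $\zeta_k$ of $\zeta$, and $w_j=0$ for $j\le0$, its run is
\begin{equation}\label{eq:red}
w_{k+1}=w_k-\alpha\,\phi\big(\nabla F(\hat w_k)+\zeta_k\big),\qquad\hat w_k:=(u_{k-d},v_k),\qquad\phi(x):=x-\rho|x|.
\end{equation}
Its error is $E_K^{\rm red}:=\frac1K\sum_{k<K}\E\|\nabla F(w_k)\|^2$.

\begin{lemma}[Simulation by a network]\label{lem:embed}
For every reduced problem, the supremum of $E_K$ over admissible instances is at least $E_K^{\rm red}$.
\end{lemma}
\begin{proof}
There are finitely many sample paths of length $K$, and each depends continuously on the coefficient $\rho$ in $\phi$ and on the scale of $\zeta$. It therefore suffices to treat the case where this coefficient is some $r\in(0,\rho)$ and $\E\|\zeta\|^2<\sigma^2$. Choose $R$ larger than every $\|w_k\|_\infty$ with $k\le K$. We let $\tau\to\infty$ with everything else fixed, and put $t=r\tau$.

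\emph{The network.} The feature is the scalar $x=1$ and the label is $\zeta$. The initial weights are
\[
W_0^{(1)}=\begin{pmatrix}-t\one_{n_1}\\t\end{pmatrix},\qquad W_0^{(m)}=tI_{n_1+1}\quad(1<m<M),\qquad W_0^{(M)}=\begin{pmatrix}tI_{n_1}&0\\0&-t\one_{n_2}\end{pmatrix}.
\]
All entries are trained. Let $\Pi$ select the $n_1+n_2$ entries that equal $-t$ in $W_0$. The activations are smooth scalar functions applied entrywise, with $g^{(M)}(z)=z$ and
\begin{align*}
&g^{(1)}(z)=(z+t)/\sqrt t\ \text{ for }z\le-t/2,\qquad g^{(1)}(0)=0,\qquad g^{(1)}(z)=1\ \text{ for }z\ge t/2,\\
&g^{(m)}(z)=z/t\ \text{ for }z\le t/4,\qquad g^{(m)}(z)=1\ \text{ for }z\ge t/2\qquad(1<m<M).
\end{align*}
Let $\cW=\{W:\|W-W_0\|_\infty\le R\}$ and $F_\zeta(w)=F(w)+\langle\zeta,w\rangle$. The loss of an output $(o_1,o_2)\in\R^{n_1}\times\R^{n_2}$ is $F_\zeta(o_1/\sqrt t,\,o_2+t\one)$, multiplied by a smooth compactly supported cutoff that equals $1$ near all outputs produced by $\cW$. Assumption \ref{as:net} holds. Assumption \ref{as:sat} holds once $r\tau+R\le\rho\tau$.

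\emph{The forward pass.} Let $V\in\cW$ and let $t$ be large. Split the matrix $V^{(m)}-W_0^{(m)}$, for $m\ge2$, into blocks $U_{11},U_{12},U_{21},U_{22}$, where $U_{11}$ is $n_1\times n_1$. By induction, $x^{(m)}=(a_m/\sqrt t,\,1)$ for $2\le m\le M$, where $a_2$ is the first part of $\Pi(V-W_0)$ and
\[
a_{m+1}=a_m+U_{11}a_m/t+U_{12}/\sqrt t\qquad(2\le m<M).
\]
Indeed, in a middle layer the first $n_1$ pre-activations are $\cO(\sqrt t)$ and the last one is $t+\cO(1)$. At the output,
\[
o_1/\sqrt t=a_M+U_{11}a_M/t+U_{12}/\sqrt t,\qquad o_2+t\one=U_{22}+U_{21}a_M/\sqrt t.
\]

\emph{The backward pass.} Let $W\in\cW$, and let $(F_u,F_v)$ be the gradient of $F_\zeta$ at the point just computed. The activation derivatives are $\operatorname{diag}(t^{-1/2}I,0)$ in the first layer and $\operatorname{diag}(t^{-1}I,0)$ in the middle layers. Recursion \eqref{eq:bwd} gives
\[
\delta^{(M)}=(F_u/\sqrt t,\ F_v),\qquad\delta^{(m)}=t^{-1/2}\big(F_u+\cO(t^{-1/2}),\ 0\big)\quad(1<m<M),\qquad\delta^{(1)}=\big(F_u+\cO(t^{-1/2}),\ 0\big).
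\]
Each error term is linear in $(F_u,F_v)$ and polynomial in $W-W_0$. Taking outer products with the $x^{(m)}$, we obtain
\begin{equation}\label{eq:embed}
G(W,V;\zeta)=\big(\Pi^\top+\mathcal E_t(W,V)\big)\,\nabla F_\zeta\big(\Pi(V-W_0)+\mathcal E'_t(V)\big).
\end{equation}
Here $\mathcal E_t$ and $\mathcal E_t'$ are polynomials of bounded degree in $W-W_0$ and $V-W_0$, with coefficients $\cO(t^{-1/2})$. They and their derivatives tend to zero uniformly on the box.

\emph{Admissibility and convergence.} By \eqref{eq:embed}, the two Lipschitz conditions of Assumption \ref{as:const} hold with constant $L/2+o(1)$, and the variance is at most $(1+o(1))\E\|\zeta\|^2$. Also $f(W_0)=F(0)$ and $f\ge\inf F$ on $\cW$. On the entries selected by $\Pi$, we have $W/\tau\to-r$ uniformly on $\cW$. Comparing \eqref{eq:update} with \eqref{eq:red}, induction on $k$ shows that $W_k-W_0\to\Pi^\top w_k$ on every sample path, and hence that $W_k\in\cW$ for large $t$. So the instance is admissible for large $t$, and $E_K\to E_K^{\rm red}$.
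\end{proof}

\subsection{Attaining the asymptotic error}
Let $\xi\in\{-1,1\}^n$ have independent entries of mean $\rho$. Two-point noise of this kind also underlies the lower bound in \cite{wu2024}. Put $\be=\one/\sqrt n$ and $\omega=(\xi-\rho\one)/\sqrt n$, so that $\E\omega=0$ and $\E\|\omega\|^2=\gamma$. If $|\kappa|\le c$, then $|c\xi_i+\kappa|=c+\kappa\xi_i$, and therefore
\begin{equation}\label{eq:phi}
\phi\big((\rho c+\kappa)\be+c\,\omega\big)=\gamma\kappa\,\be+(c-\rho\kappa)\,\omega.
\end{equation}
For independent copies $\omega_0,\dots,\omega_{K-1}$, the law of large numbers gives, in probability as $n\to\infty$,
\begin{equation}\label{eq:lln}
\langle\be,\omega_j\rangle\to0,\qquad\|\omega_j\|^2\to\gamma,\qquad\langle\omega_i,\omega_j\rangle\to0\quad(i\ne j).
\end{equation}
For $\mu,b>0$, let $\psi_{\mu,b}$ be a scalar function with derivative
\[
\psi_{\mu,b}'(x)=\max\big\{0,\ \min\{\mu,\ \mu+\tfrac L4(x+b)\}\big\}.
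\]
It is $(L/4)$-smooth, has slope $\mu$ on $[-b,\infty)$ and has gap $\mu b+2\mu^2/L$.

\emph{The base problem.} Let $c>0$ and $0\le\lambda\le c/2$ satisfy $2\gamma(c^2+\lambda^2)=\sigma^2$, and put $\mu=\sqrt2\rho c$. Then
\begin{equation}\label{eq:mu}
\mu^2=\sigma^2S-2\rho^2\lambda^2.
\end{equation}
With $n_1=n_2=n$, define
\[
\pi(w):=\langle\be,u+v\rangle/\sqrt2,\qquad F_0(w):=\psi_{\mu,\mu/L}(\pi(w)),\qquad\zeta:=\big((c-\lambda)\omega,\ (c+\lambda)\omega\big).
\]
The vector $\nabla\pi$ has norm one and $\E\|\zeta\|^2=\sigma^2$. The gap is $3\mu^2/L\le\Delta/4$ for small $c_0$.

Call the run of \eqref{eq:red} with the constant gradient $\mu\nabla\pi=(\rho c\,\be,\rho c\,\be)$ the \emph{free walk}. Apply \eqref{eq:phi} with $(c,\kappa)$ replaced by $(c-\lambda,\rho\lambda)$ in the first block and by $(c+\lambda,-\rho\lambda)$ in the second. The free walk is
\[
u_k=-\alpha\gamma\rho\lambda k\,\be-\alpha\big(c-(1+\rho^2)\lambda\big)\sum_{j<k}\omega_j,\qquad
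v_k=\alpha\gamma\rho\lambda k\,\be-\alpha\big(c+(1+\rho^2)\lambda\big)\sum_{j<k}\omega_j.
\]
By \eqref{eq:lln}, in probability,
\begin{equation}\label{eq:walk}
\pi(w_k)\to0,\qquad\pi(\hat w_k)\to\alpha\gamma\rho\lambda\min\{k,d\}/\sqrt2\ge0.
\end{equation}
With probability tending to one, all these points lie in the region where $\nabla F_0=\mu\nabla\pi$. On that event the run on $F_0$ equals the free walk. Since $\|\nabla F_0\|\le\mu$ everywhere, $E_K^{\rm red}\to\mu^2$. Taking $\lambda=0$ and applying Lemma \ref{lem:embed} proves part (i) of the theorem.

\subsection{Necessary conditions on the learning rate and the horizon}
Suppose that $(\alpha,K)$ gives $E_K\le\sigma^2S+\varepsilon$ on all admissible instances. By Lemma \ref{lem:embed},
\begin{equation}\label{eq:success}
E_K^{\rm red}\le\sigma^2S+\varepsilon\qquad\text{for every reduced problem.}
\end{equation}
Below, $c_0$ is sufficiently small in terms of $\rho_0$, and $C$ denotes constants that depend only on $\rho_0$.

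\medskip\noindent\textbf{(Step I) Noiseless coordinates.}
Append one noiseless coordinate $x$ to either block of the base problem with $\lambda=0$. Add to $F_0$ an $(L/2)$-smooth function $F_1(x)$ with gap at most $\Delta/4$. The two parts evolve separately and their errors add. Letting $n\to\infty$ in \eqref{eq:success} gives
\begin{equation}\label{eq:scalar}
\frac1K\sum_{k<K}F_1'(x_k)^2\le\varepsilon.
\end{equation}

First take $F_1(x)=\frac L4(x+\sqrt{\Delta/L})^2$, for which $F_1'(0)^2=L\Delta/4$, and put $x$ in the delayed block. The first $M$ queries are all at $0$. Hence $F_1'(x_k)=(1-ka)F_1'(0)$ for $k\le M$, where $a=\alpha L(1-\rho)/2$. For any integer $N\ge1$, minimizing over $a\in\R$ gives
\[
\sum_{k=0}^{N-1}(1-ka)^2\ge N-\frac{3N(N-1)}{2(2N-1)}\ge\frac N4.
\]
So \eqref{eq:scalar} implies $\varepsilon\ge L\Delta\min\{K,M\}/(16K)$. Since $\varepsilon\le L\Delta/32$,
\begin{equation}\label{eq:n1}
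K\ge\frac{L\Delta M}{16\varepsilon}\ge2M.
\end{equation}

Next put the same function in the undelayed block. Each step multiplies $F_1'(x_k)$ by one of the numbers $1-\alpha L(1\pm\rho)/2$. If $\alpha L(1-\rho)\ge4$, then $|F_1'(x_k)|$ never decreases, contradicting \eqref{eq:scalar}. Thus
\begin{equation}\label{eq:n2}
\alpha L\le4/(1-\rho_0).
\end{equation}

Finally take $F_1=\psi_{\sqrt{2\varepsilon},\,\alpha K\sqrt{2\varepsilon}}$. All iterates remain in its linear region, so the left side of \eqref{eq:scalar} equals $2\varepsilon$. The gap $2\alpha K\varepsilon+4\varepsilon/L$ must therefore exceed $\Delta/4$, which gives
\begin{equation}\label{eq:n3}
\alpha K\ge\frac{\Delta}{16\varepsilon}.
\end{equation}

\medskip\noindent\textbf{(Step II) Fluctuations around the asymptotic error.}
Let $L_1=(1-\rho_0)L/8$ and $a=\alpha L_1$. By \eqref{eq:n2} and \eqref{eq:n3}, $a\le\frac12$ and $aK\ge1$. Take $n=1$ and $c=\sigma/\sqrt\gamma$, and set
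\[
F(u,v)=\frac{(\rho c+L_1v)^2}{2L_1},\qquad\zeta=(0,c\,\omega).
\]
The variance is $\sigma^2$ and the gap is $\sigma^2S/(2L_1)\le\Delta/2$. Let $\kappa_k=L_1v_k$. If $|\kappa_k|\le c$, then
\[
\kappa_{k+1}=\kappa_k-a(1-\rho\xi_k)(\kappa_k+c\,\xi_k)
\]
is a convex combination of $\kappa_k$ and $-c\,\xi_k$. So $|\kappa_k|\le c$ for all $k$, and \eqref{eq:phi} gives $\kappa_{k+1}=(1-a\gamma)\kappa_k-a(c-\rho\kappa_k)\omega_k$. Consequently,
\[
\E\kappa_k=0,\qquad\E\kappa_{k+1}^2\ge(1-2a)\E\kappa_k^2+a^2\sigma^2,\qquad\E\kappa_k^2\ge\frac{a\sigma^2}2\big(1-(1-2a)^k\big).
\]
Since $\E\|\nabla F(w_k)\|^2=\rho^2c^2+\E\kappa_k^2$,
\[
E_K^{\rm red}\ge\sigma^2S+\frac{a\sigma^2}2\Big(1-\frac1{2aK}\Big)\ge\sigma^2S+\frac{a\sigma^2}4.
\]
By \eqref{eq:success},
\begin{equation}\label{eq:n4}
\alpha L\sigma^2\le C\varepsilon.
\end{equation}

\medskip\noindent\textbf{(Step III) A perturbation that the forward pass does not see.}
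Assume in Steps III and IV that $\sigma^2S\ge10\varepsilon$. Consider the base problem with $\lambda=0$ or $\lambda=\sqrt\varepsilon/\rho$. In both cases \eqref{eq:mu} gives
\begin{equation}\label{eq:mulow}
\mu^2\ge\sigma^2S-2\varepsilon\ge\max\{8\varepsilon,\ \tfrac45\rho^2\sigma^2\}.
\end{equation}
In particular $c=\mu/(\sqrt2\rho)\ge2\lambda$, as required.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $\theta,\delta>0$ and a linear map $P$ of operator norm at most $\sqrt2$, define
\[
\mathcal B(w):=\theta\,\pi(w)\,\chi\Big(\frac{\pi(w)}\delta\Big)\,\chi\Big(\frac{\|Pw\|}\delta\Big)\Big(1-\chi\Big(\frac{\|u\|}\delta\Big)\Big).
\]
The first two derivatives of $x\mapsto\chi(\|x\|)$ are bounded in operator norm independently of the dimension, because $\chi$ is constant near zero. By the product rule and scaling, $\nabla\mathcal B$ is $(C_\chi\theta/\delta)$-Lipschitz for an absolute constant $C_\chi$. Also $|\mathcal B|\le\theta\delta$ and $\mathcal B(0)=0$. Choose
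\[
\theta=\frac{4\varepsilon}\mu\le\frac\mu2,\qquad\delta=\frac{4C_\chi\theta}L=\frac{16C_\chi\varepsilon}{L\mu}.
\]
Then $F=F_0+\mathcal B$ is $(L/2)$-smooth and has gap at most $(3+C_\chi)\mu^2/L\le\Delta/2$. With the noise of the base problem, it is a reduced problem.

We claim that \eqref{eq:success} rules out the following property of the free walk.
\begin{quote}
$(\ast)$ $Pw_k=0$ for all $k$. Moreover, with probability tending to one as $n\to\infty$, every $k$ with $d\le k<K$ satisfies $\|u_k\|>\delta$ and $\max\{|\pi(\hat w_k)|,\|P\hat w_k\|\}>\delta$.
\end{quote}
Suppose $(\ast)$ holds. For $k<d$ the first block of $\hat w_k$ is zero, so $\mathcal B$ vanishes near $\hat w_k$. For $k\ge d$ it vanishes near $\hat w_k$ on the event in $(\ast)$. Together with \eqref{eq:walk}, this shows that the run on $F$ equals the free walk with probability tending to one.

At the points $w_k$ we have $Pw_k=0$ and $\pi(w_k)\to0$. Hence, in probability,
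\[
\Big\|\nabla F(w_k)-\Big[\mu+\theta\Big(1-\chi\Big(\frac{\|u_k\|}\delta\Big)\Big)\Big]\nabla\pi\Big\|\to0.
\]
The bracket is always at least $\mu$. On the event in $(\ast)$ it equals $\mu+\theta$ for $k\ge d$, which covers at least half of the indices by \eqref{eq:n1}. Therefore
\[
\liminf_{n\to\infty}E_K^{\rm red}\ge\mu^2+\mu\theta=\mu^2+4\varepsilon\ge\sigma^2S+2\varepsilon.
\]
This contradicts \eqref{eq:success} and proves the claim.

\medskip\noindent\textbf{(Step IV) Separation by noise and by drift.}
First take $\lambda=0$ and $Pw=u-v$. The free walk has $u_k=v_k$. By \eqref{eq:lln}, for $k\ge d$,
\[
\|P\hat w_k\|=\|u_{k-d}-u_k\|\to\alpha\sigma\sqrt{d/2},\qquad\|u_k\|\to\alpha\sigma\sqrt{k/2}.
\]
Since $(\ast)$ fails, $\alpha\sigma\sqrt{d/2}\le\delta$. With \eqref{eq:mulow} and $d\ge M/2$, this gives
\begin{equation}\label{eq:n5}
\alpha L\rho\sigma^2\sqrt M\le C\varepsilon.
\end{equation}
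Next take $\lambda=\sqrt\varepsilon/\rho$ and $P=0$. For $k\ge d$,
\[
\pi(\hat w_k)\to\alpha\gamma d\sqrt{\varepsilon/2},\qquad\|u_k\|\ge|\langle\be,u_k\rangle|\to\alpha\gamma k\sqrt\varepsilon.
\]
Since $(\ast)$ fails, $\alpha\gamma d\sqrt{\varepsilon/2}\le\delta$, and hence
\begin{equation}\label{eq:n6}
\alpha L\rho\sigma M\le C\sqrt\varepsilon.
\end{equation}

\medskip\noindent\textbf{(Step V) Combining the conditions.}
Name the four terms of \eqref{eq:tight}:
\[
K_1=\frac{L\Delta M}\varepsilon,\qquad K_2=\frac{L\Delta\sigma^2}{\varepsilon^2},\qquad K_3=\frac{L\Delta\rho\sigma^2\sqrt M}{\varepsilon^2},\qquad K_4=\frac{L\Delta\rho\sigma M}{\varepsilon^{3/2}}.
\]
Inequality \eqref{eq:n1} gives $K\ge K_1/C$. Inequalities \eqref{eq:n3} and \eqref{eq:n4} give $K\ge K_2/C$. If $\sigma^2S\ge10\varepsilon$, then \eqref{eq:n3} with \eqref{eq:n5} and \eqref{eq:n6} gives $K\ge K_3/C$ and $K\ge K_4/C$. Otherwise $\rho\sigma/\sqrt\varepsilon\le\sqrt{10}$, and the same two bounds follow from
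\[
K_3=\frac{\rho\sigma}{\sqrt\varepsilon}\sqrt{K_1K_2},\qquad K_4=\frac{\rho\sigma}{\sqrt\varepsilon}K_1.
\]
In all cases $K\ge(K_1+K_2+K_3+K_4)/C$, which completes the proof of Theorem \ref{thm:tight}. \qed

\end{document}
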